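\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb,hyperref}
\newcommand{\hd}[1]{\par\smallskip\noindent\textit{\textbf{#1}}:\ }
\newcommand{\pf}{\par\noindent\textbf{Proof}:\ }
\newcommand{\epf}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Adaptive Stabilization of Unknown Discrete-Time Switched Linear Systems Under Hidden Arbitrary Switching with Singly Exponential Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This work studies adaptive stabilization of a discrete-time switched linear system with $n$ measured states, $m$ inputs and $M$ unknown subsystems, when the switching signal is arbitrary and is never measured. It is assumed only that the subsystem matrices are bounded and that the plant could be exponentially stabilized if they were known, with given bounds on the constants involved. No dwell time, excitation condition, separation between subsystems or disturbance bound is required. A deterministic two-layer controller with memory achieves exponential input-to-state stability at any prescribed rate slower than the nominal one. For fixed constants and rates, its gain is $\exp O(M(n+m)\ln(2M)\ln(2Mm))$. Conversely, for large $m=n$, $M\le e^{c_0n}$ and suitable fixed constants, every deterministic controller has gain $\exp\Omega(Mn)$, even if it receives the whole switching signal in advance. In that regime, hiding the signal costs at most two logarithmic factors in the exponent. The picture changes if subsystems can be mixed within one step, as when a sampled plant switches between samples. On a class of scalar-state plants, hidden mixing forces every deterministic controller to have a gain doubly exponential in $M$, whereas measured mixing and hidden switching both cost only $\exp(\mathrm{poly}(M))$. The proposed controller is not computationally efficient.
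\end{abstract}

\section{INTRODUCTION}
A switched system consists of finitely many subsystems and a signal that selects the active one \cite{liberzon}. When the subsystems are unknown, an adaptive scheme that starts afresh after each switch pays a learning transient every time. Memory avoids this. Concurrent learning keeps a data stack for each subsystem \cite{kersting}. Patel, Basu Roy and Bhasin \cite{patel22} keep a bank of filter states instead and obtain parameter convergence under intermittent initial excitation. They propose control design as the next step, and treat a model reference problem in \cite{patel23}. In these architectures the measured switching signal is the \emph{address} at which data are stored. The present work asks how much that address is worth, that is, how much larger the transient must be when the controller is never told to which subsystem its data belong.

Identification without the switching signal is possible under strengthened excitation conditions \cite{vidal,mu}, which a feedback loop need not satisfy. Data-driven controllers stabilize unknown switched systems when the switching is slow \cite{rotulo,eising}, and time-varying systems when the variation is limited \cite{yu}. Adaptive stabilizability under hidden Markov switching has been characterized when the subsystems are known \cite{xue,guo}. General search and supervisory methods \cite{cusumano,ho,li,sun} work with a pool of candidate models or controllers. For a single unknown linear system, Chen and Hazan \cite{chen} show that a transient exponential in the dimension is unavoidable, and nearly matching gains are attained for fully actuated systems in \cite{ghai}.

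For an unknown plant with fast hidden switching, these approaches face three obstacles: (i) the memory-based designs need the switching signal; (ii) the designs that dispense with it need slow variation or known subsystems; and (iii) a search that discards one model per failure may run through a net of exponential size, which makes the gain doubly exponential. The convex selection methods of \cite{ho} do not remove (iii), because unlabelled data define a nonconvex set of consistent models.

This paper overcomes the three obstacles for discrete-time plants with measured state that would be stabilizable under arbitrary switching if their matrices were known (Assumption 1). All controllers are deterministic. The results are as follows.
\begin{itemize}
\item Hidden arbitrary switching can be handled with a gain whose logarithm is nearly linear in $M(n+m)$ and polynomial in the other problem constants (Theorem 1).
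\item For $m=n$ large, $M\le e^{c_0n}$ and suitable fixed constants, the logarithm of the gain is $\Omega(Mn)$ even with full advance knowledge of the switching signal (Theorem 2).
\item If convex combinations of the subsystems are allowed, hiding the weights can raise the best gain from singly to doubly exponential (Theorem 3), although switching and mixing pose the same stabilization problem for a known plant.
\end{itemize}
To the author's knowledge, Theorem 1 is the first singly exponential bound for this problem.

The main new step is to control the plant without deciding which model is right. Every candidate model runs its own stabilizing feedback on its own virtual state, and the average input is applied. A small probing signal forces most candidates that fit the data to agree also on the effect of the inputs. Superposition then shows that either the state contracts or a fixed fraction of all candidates is refuted at once (Lemma 3). Several ingredients are classical: blending of controllers \cite{kuipers}, auxiliary signals for model discrimination \cite{campbell}, weighted majority over copies of a learner that split on a missing label \cite{littlestone,auer}, and the determinant bound on the eluder dimension \cite{russo}. The orthogonal-direction adversary in Theorem 2 builds on the single-system lower bound of \cite{chen}.

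\textit{Notations}: $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix; $(x,u)$ is the vector obtained by stacking $x$ on $u$; $\otimes$ is the Kronecker product. Empty sums are zero and empty matrix products are the identity.

\section{PROBLEM FORMULATION AND PRELIMINARIES}
\subsection{System Description}
The plant is
\begin{equation}\label{plant}
x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_t=\Theta_{\sigma_t}z_t+w_t,\qquad t=0,1,2,\dots
\end{equation}
where $x_t\in\R^n$ is measured, $u_t\in\R^m$ is the input, $z_t\triangleq(x_t,u_t)\in\R^d$, $d\triangleq n+m$ and $\Theta_i\triangleq[A_i\ B_i]$. The tuple $\Theta=(\Theta_1,\dots,\Theta_M)$ is unknown. The switching signal $\sigma_t\in\mathbf S\triangleq\{1,\dots,M\}$ and the disturbance $w_t$ are arbitrary and are not measured. With $w=0$, (\ref{plant}) is the exact sampled model of the plant of \cite{patel22} when the input is held and switches occur at sampling instants. Subsystems may coincide, so $M$ need only be an upper bound on their number.

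Constants $L\ge1$, $C\ge1$ and $1/2\le\rho<\lambda<1$ are given.

\hd{Assumption 1} $\|\Theta_i\|\le L$ for all $i$. Moreover, for every $x_0$ there is a rule choosing $u_t$ from $\Theta,x_0,\sigma_0,\dots,\sigma_{t-1}$ such that, when $w=0$,
\[
\|z_t\|\le C\rho^t\|x_0\|\qquad\text{for all $t$ and all switching signals.}
\]
The set of tuples $\Theta$ that satisfy Assumption 1 is denoted by $\PP$.

\subsection{Control Objective}
A controller is a deterministic rule that chooses $u_t$ from $x_0,\dots,x_t$. It has \emph{gain} $\Gamma$ if, for every $\Theta\in\PP$ and all $x_0,\sigma,w$,
\begin{equation}\label{gain}
\|z_t\|\le\Gamma\Big(\lambda^t\|x_0\|+\sum_{s<t}\lambda^{t-1-s}\|w_s\|\Big),\qquad\forall t\ge0.
\end{equation}
The objective is to make $\Gamma$ as small as possible.

\hd{Remark 1} A stabilizability assumption of this form is necessary: a plant on which some controller achieves (\ref{gain}) satisfies the second part of Assumption 1 with constants $(\Gamma,\lambda)$. Neither a linear stabilizing feedback nor a quadratic Lyapunov function is assumed to exist. Since (\ref{gain}) covers all sequences $\sigma$, it covers switching that reacts to the state and to the current input.

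\subsection{Preliminary Definitions}
The design uses the constants
\begin{gather}
H\triangleq\Big\lceil\frac{\ln(6C)}{\ln(\lambda/\rho)}\Big\rceil,\qquad R\triangleq(3LC)^{H+1},\qquad p_*\triangleq\frac1{8LC},\nonumber\\
\eta\triangleq R^{-1},\qquad\delta\triangleq R^{-5},\qquad\gamma\triangleq\frac1{mM^{2H}R^8},\qquad\varepsilon\triangleq\delta\gamma^H,\label{const}\\
K\triangleq d\lceil4\log_2(8LR/\varepsilon)\rceil,\qquad\nu\triangleq\frac{\varepsilon}{6\sqrt K},\qquad N\triangleq\lceil16LCMK\ln(2M)\rceil.\nonumber
\end{gather}
Each of $H2^H$, $2H^2$ and $H+2$ is at most $3^H$. Hence
\begin{equation}\label{elem}
6C\rho^H\le\lambda^H,\qquad\max\{2LH2^H,\ 6H^2,\ (H+2)L^H\}\le R,\qquad36LH^2(12L)^H\le R^4.
\end{equation}

\hd{Definition 1} Block $k$ consists of the steps $kH\le t<(k+1)H$. Its \emph{scale} is $r=\|x_{kH}\|$. It is \emph{quiet} if $\|w_t\|\le\nu r$ at each of its steps.

The next lemma is a converse Lyapunov result of a known kind (see \cite{hu,lima}). A proof is included to fix the constants.

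\hd{Lemma 1} For each $\Theta\in\PP$ there are a norm $V$ on $\R^n$ and a map $\kappa:\R^n\to\R^m$ such that, for all $x$ and $i$,
\begin{equation}\label{clf}
\|(x,\kappa(x))\|\le V(x)\le C\|x\|,\qquad V\big(\Theta_i(x,\kappa(x))\big)\le\rho V(x).
\end{equation}
\pf A strategy is a map $\mathbf u$ from finite words over $\mathbf S$ to $\R^m$. Let $z_\omega$ be the state-input pair reached from $x$ under $\mathbf u$ after the word $\omega$, with $w=0$. It is linear in $(x,\mathbf u)$. Put $J(x,\mathbf u)=\sup_\omega\rho^{-|\omega|}\|z_\omega\|$ and $V(x)=\inf_{\mathbf u}J(x,\mathbf u)$. Then $V$ is subadditive and absolutely homogeneous, and $\|x\|\le V(x)\le C\|x\|$.

Along a minimizing sequence each $\mathbf u(\omega)$ is bounded, so a diagonal subsequence converges at every word. Since $J$ is lower semicontinuous under this convergence, a minimizer $\mathbf u$ exists. Let $\kappa(x)$ be its value at the empty word, so that $\|(x,\kappa(x))\|\le V(x)$. The strategy $\omega\mapsto\mathbf u(i\omega)$, started from $\Theta_i(x,\kappa(x))$, has cost at most $\rho V(x)$. \epf

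\section{SWITCHED ADAPTIVE CONTROLLER DESIGN}
The first layer generates the inputs during a block from a finite weighted set of candidate plants. The second layer revises that set between blocks. In a block of scale zero, the input is zero and nothing is revised.

\subsection{First Layer: Averaged Feedback}
In this subsection and the next, time is counted from the start of the block and all signals are divided by its scale, so that $\|x_0\|=1$.

Let $\A_0$ be a finite set of candidates with positive weights $\pi_a$ that sum to one. Candidate $a$ has a plant $\Theta^a\in\PP$ and a pair $(V^a,\kappa^a)$ from Lemma 1. The candidates that survive step $t$ form the set
\begin{equation}\label{surv}
\A_{t+1}\triangleq\{a\in\A_t:\ \min_i\|x_{t+1}-\Theta^a_iz_t\|\le\varepsilon\}.
\end{equation}
For $a\in\A_{t+1}$, the least minimizing index is the \emph{label} of $a$ at step $t$, and $\hat\Theta^a_t=[\hat A^a_t\ \hat B^a_t]$ is the corresponding subsystem of $\Theta^a$. The symbol $\E_t$ denotes the average over $a\in\A_t$ with weights $\pi_a/\pi(\A_t)$. The index $a$ is omitted under $\E_t$.

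Each surviving candidate has a virtual state, with $\xi^a_0=x_0$. The control law is
\begin{subequations}\label{law}
\begin{align}
v^a_t&=\kappa^a(\xi^a_t),\qquad\zeta^a_t=(\xi^a_t,v^a_t),&&a\in\A_t,\\
u_t&=\E_tv_t+\psi_t,\\
e_t&=x_{t+1}-\E_{t+1}[\hat\Theta_t\zeta_t],\\
\xi^a_{t+1}&=\hat\Theta^a_t\zeta^a_t+e_t,&&a\in\A_{t+1},
\end{align}
\end{subequations}
where the probing signal $\psi_t$, specified below, satisfies $\|\psi_t\|\le\eta$. If $\A_t$ becomes empty, the input is zero for the rest of the block. Define
\[
W_t\triangleq\max_{a\in\A_t}V^a(\xi^a_t),\qquad p\triangleq1-\pi(\A_H).
\]
Thus $p$ is the weight refuted during the block. From (\ref{clf}) and (\ref{law}),
\begin{equation}\label{Wrec}
W_0\le C,\qquad\|\zeta^a_t\|\le W_t,\qquad W_{t+1}\le\rho W_t+C\|e_t\|.
\end{equation}

\hd{Property 1} As long as $\A_t\ne\emptyset$, one has $\E_t\xi_t=x_t$ and $W_t+1\le R$. If also $t<H$, then $\|z_t\|\le W_t+\eta\le R$.

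\pf The identity follows from the definition of $e_t$. It gives $z_t=\E_t\zeta_t+(0,\psi_t)$, and hence $\|z_t\|\le W_t+\eta$. By (\ref{surv}), $\|e_t\|\le\varepsilon+L(2W_t+\eta)\le2L(W_t+1)$. Therefore $W_{t+1}+1\le3LC(W_t+1)$, and $W_t+1\le(3LC)^{t+1}$. \epf

\subsection{First Layer: Probing Signal}
For a candidate $a$ and a word $\omega=(\omega_0,\dots,\omega_{t-1})$, the disturbance-free response of $\Theta^a$ at time $t$ is
\[
\Phi^{a,\omega}x_0+\sum_{s<t}G^{a,\omega}_su_s,\qquad
\Phi^{a,\omega}=A^a_{\omega_{t-1}}\cdots A^a_{\omega_0},\qquad
G^{a,\omega}_s=A^a_{\omega_{t-1}}\cdots A^a_{\omega_{s+1}}B^a_{\omega_s}.
\]
A \emph{test} is a tuple $(a,\omega,b,\omega')$ with $a,b\in\A_0$ and two words of the same length $t\in\{1,\dots,H\}$. Its weight is $\pi_a\pi_b$, so all tests together weigh at most $HM^{2H}$. For a given test put
\[
f=(\Phi^{a,\omega}-\Phi^{b,\omega'})x_0,\qquad D_s=G^{a,\omega}_s-G^{b,\omega'}_s\quad(s<t).
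\]
The test is \emph{due} at the largest $s<t$ with $\|D_s\|>\delta\gamma^s$, if there is one. A test due at $s$ is \emph{missed} if
\begin{equation}\label{miss}
\Big\|f+\sum_{j\le s}D_ju_j\Big\|\le3HR\delta\gamma^{s+1}.
\end{equation}
At step $s$, everything in (\ref{miss}) other than $\psi_s$ is known. The controller chooses $\psi_s$ in the cube $[-\eta/\sqrt m,\eta/\sqrt m]^m$ to minimize the weight of the missed tests that are due at $s$. This weight takes finitely many values, so a minimizer exists.

For $a\in\A_t$ and $s<t$, write $G^a_{t,s}\triangleq\hat A^a_{t-1}\cdots\hat A^a_{s+1}\hat B^a_s$. An ordered pair $(a,b)$ is \emph{discordant} if there are $s<t\le H$ with $a,b\in\A_t$ and $\|G^a_{t,s}-G^b_{t,s}\|>\delta$.

\hd{Lemma 2} If $\A_H\ne\emptyset$, the sum of $\pi_a\pi_b$ over the discordant pairs is at most $\delta/2$.

\pf Let $(a,b)$ be discordant at time $t$, and consider the test formed by their labels at steps $0,\dots,t-1$. Since $\gamma\le1$, this test is due at some step $s$. By (\ref{surv}), each of the two responses is within $HL^H\varepsilon\le R\varepsilon$ of $x_t$. Hence
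\[
\Big\|f+\sum_{j<t}D_ju_j\Big\|\le2R\varepsilon\le2R\delta\gamma^{s+1}.
\]
By the maximality of $s$ and Property 1, the terms with $j>s$ have total norm at most $HR\delta\gamma^{s+1}$. So (\ref{miss}) holds. Every discordant pair therefore has its own missed test, and it suffices to bound the weight of the missed tests.

Fix a test due at $s$, and draw $\psi_s$ uniformly from the cube. There is a unit vector $y$ such that some coordinate of $D_s^Ty$ exceeds $\delta\gamma^s/\sqrt m$ in absolute value. Given the other coordinates of $\psi_s$, condition (\ref{miss}) confines this coordinate to an interval of length at most $6HR\gamma\sqrt m$. The test is thus missed with probability at most $3mHR\gamma/\eta$. The minimizing choice of $\psi_s$ does at least as well as the average. Each test is due at most once, so the total missed weight is at most
\[
HM^{2H}\cdot3mHR\gamma/\eta=3H^2R^{-6}\le\delta/2,
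\]
where (\ref{elem}) was used. \epf

The next lemma is the core of the design. It holds for every observed sequence $x_1,\dots,x_H$, whether or not any candidate is close to the true plant.

\hd{Lemma 3} If $p\le p_*$, then $\|x_H\|\le\lambda^H\|x_0\|$.

\pf Here $\pi(\A_t)\ge1/2$ for all $t\le H$. By Lemma 2, there is $b\in\A_H$ such that the candidates discordant with $b$ have total weight at most $\delta$. Fix this $b$ and define
\begin{align*}
\varphi^a_t&\triangleq\xi^a_t-x_t-\sum_{s<t}G^b_{t,s}(v^a_s-\E_tv_s),&&a\in\A_t,\\
\mu^a_t&\triangleq(\hat\Theta^a_tz_t-x_{t+1})+(\hat\Theta^a_t-\hat\Theta^b_t)(\zeta^a_t-z_t),&&a\in\A_{t+1},
\end{align*}
together with $F_t\triangleq\sum_{a\in\A_t}\pi_a\|\varphi^a_t\|$ and $U_t\triangleq\sum_{a\in\A_{t+1}}\pi_a\|\mu^a_t\|$. Note that $F_0=0$.

\textit{Step 1: error dynamics.} The definition of $\mu^a_t$ is equivalent to
\[
\hat\Theta^a_t\zeta^a_t=x_{t+1}+\hat\Theta^b_t(\zeta^a_t-z_t)+\mu^a_t.
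\]
Substitution in (\ref{law}) gives
\begin{align}
e_t&=-\hat\Theta^b_t(\E_{t+1}\zeta_t-z_t)-\E_{t+1}\mu_t,\label{eid}\\
\xi^a_{t+1}-x_{t+1}&=\hat\Theta^b_t(\zeta^a_t-\E_{t+1}\zeta_t)+\mu^a_t-\E_{t+1}\mu_t.\label{xid}
\end{align}
Subtracting from the definition of $\varphi^a_t$ its average over $\A_{t+1}$ gives
\[
\xi^a_t-\E_{t+1}\xi_t=\sum_{s<t}G^b_{t,s}(v^a_s-\E_{t+1}v_s)+\varphi^a_t-\E_{t+1}\varphi_t.
\]
Insert this in (\ref{xid}), and use $\hat A^b_tG^b_{t,s}=G^b_{t+1,s}$ and $\hat B^b_t=G^b_{t+1,t}$. The result is
\[
\varphi^a_{t+1}=\hat A^b_t(\varphi^a_t-\E_{t+1}\varphi_t)+\mu^a_t-\E_{t+1}\mu_t.
\]
Taking norms and summing with the weights $\pi_a$ yields
\begin{equation}\label{Frec}
F_{t+1}\le2LF_t+2U_t.
\end{equation}

\textit{Step 2: the mismatch is small.} Let $a\in\A_{t+1}$ not be discordant with $b$. The second term of $\mu^a_t$ equals
\[
(\hat A^a_t-\hat A^b_t)\varphi^a_t+\sum_{s<t}(\hat A^a_t-\hat A^b_t)G^b_{t,s}(v^a_s-\E_tv_s)+(\hat B^a_t-\hat B^b_t)(v^a_t-u_t).
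\]
Here $\|\hat B^a_t-\hat B^b_t\|\le\delta$, and the matrix
\[
(\hat A^a_t-\hat A^b_t)G^b_{t,s}=\hat A^a_t(G^b_{t,s}-G^a_{t,s})+G^a_{t+1,s}-G^b_{t+1,s}
\]
has norm at most $2L\delta$. Each of the $t+1\le H$ input differences has norm at most $2R$. Thus $\|\mu^a_t\|\le\varepsilon+2L\|\varphi^a_t\|+4LHR\delta$. For a discordant candidate, Property 1 gives $\|\mu^a_t\|\le\varepsilon+4LR$. Since $\varepsilon\le\delta$, it follows that
\[
U_t\le2LF_t+\Delta,\qquad\Delta\triangleq9LHR\delta.
\]
Together with (\ref{Frec}), this implies $2LF_{t+1}+\Delta\le6L(2LF_t+\Delta)$. Hence $U_t\le(6L)^H\Delta$ for all $t<H$.

\textit{Step 3: contraction.} Put $p_t=1-\pi(\A_{t+1})/\pi(\A_t)$. Then $\sum_{t<H}p_t\le2p\le1/(4LC)$. Removing a fraction $p_t$ of the weight from an average of vectors of norm at most $W_t$ moves the average by at most $2p_tW_t$. So $\|\E_{t+1}\zeta_t-z_t\|\le2p_tW_t+\eta$, and (\ref{eid}) gives
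\[
\|e_t\|\le2Lp_tW_t+L\eta+2U_t.
\]
By (\ref{elem}), each of the last two terms is at most $2^{-H}/(2H)$. Since $\rho\ge1/2$, (\ref{Wrec}) becomes
\[
W_{t+1}\le\rho\exp(4LCp_t)\,W_t+C\rho^H/H.
\]
Iterating from $W_0\le C$ gives $W_H\le2\exp(1)C\rho^H\le\lambda^H$. Finally, $\|x_H\|=\|\E_H\xi_H\|\le W_H$. \epf

\hd{Remark 2} The candidates do not share a Lyapunov function, and their average need not be a stabilizable plant. The proof uses only their agreement on the input-to-state map along the current block. This is why a small probe is enough, even when most state directions are never excited.

\subsection{Second Layer: Memory Bank}
A \emph{record} is a normalized sample $(z,y)=(z_t/r,\,x_{t+1}/r)$, where $r$ is the scale of its block. A candidate $a$ consists of $M$ ordered stacks of records, one per subsystem. It is \emph{admissible} if some $\Theta^a\in\PP$ satisfies
\[
\|y-\Theta^a_iz\|\le\nu\qquad\text{for every $i$ and every record $(z,y)$ in stack $i$.}
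\]
One such plant is selected by a fixed rule. If $a$ holds $|a|$ records in total, its \emph{mass} is $(2M)^{-|a|}$. The bank is a finite list of admissible candidates, and the weights $\pi_a$ of the first layer are their normalized masses. Initially the bank holds one candidate with empty stacks. At the end of a block the following logic is applied.
\begin{enumerate}
\item If $p\le p_*$, the bank is left unchanged, including the candidates refuted in this block.
\item If $p>p_*$, an \emph{update} occurs. Each refuted candidate $a\in\A_t\setminus\A_{t+1}$ is replaced by $M$ children. Child $i$ is obtained by appending the record of step $t$ to stack $i$. Inadmissible children are deleted.
\item If the bank is now empty, or this is the $(N+1)$th update since initialization, a \emph{reset} returns the bank and the update count to their initial values.
\end{enumerate}

The length of a correctly addressed stack is bounded by the following standard argument (cf.\ \cite{russo}).

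\hd{Lemma 4} Let $\Lambda\ge1$, $0<\bar\varepsilon\le1$ and $\bar K=\bar d\lceil4\log_2(4\Lambda R/\bar\varepsilon)\rceil$. There are no vectors $z_1,\dots,z_{\bar K}\in\R^{\bar d}$ and matrices $X_1,\dots,X_{\bar K}$ such that, for all $k$ and all $j<k$,
\[
\|z_k\|\le R,\qquad\|X_k\|\le\Lambda,\qquad\|X_kz_k\|>\frac{\bar\varepsilon}2,\qquad\|X_kz_j\|\le\frac{\bar\varepsilon}{3\sqrt{\bar K}}.
\]
\pf Suppose they exist. Put $\beta=\bar\varepsilon^2/(8\Lambda^2)$ and $Q_k=\beta I+\sum_{j<k}z_jz_j^T$. The vector $g=X_k^TX_kz_k/\|X_kz_k\|$ satisfies $g^Tz_k>\bar\varepsilon/2$ and $g^TQ_kg\le\bar\varepsilon^2/8+\bar\varepsilon^2/9<\bar\varepsilon^2/4$. By the Cauchy--Schwarz inequality, $z_k^TQ_k^{-1}z_k>1$, and so $\det Q_{k+1}>2\det Q_k$.

Write $\ell=\bar K/\bar d$ and $\chi=R^2/\beta$. Since $(\det Q)^{1/\bar d}\le\operatorname{tr}Q/\bar d$, it follows that $2^\ell\le1+\ell\chi$. However, $2^{\ell/2}\ge2\chi$ by the choice of $\ell$, and $2^{\ell/2}\ge\ell$ because $\ell\ge8$. Hence $2^\ell\ge2\ell\chi>1+\ell\chi$, a contradiction. \epf

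\hd{Lemma 5} Let $\Theta\in\PP$ and start from the initial bank. As long as updates take place only in quiet blocks, at most $N$ updates occur and there is no reset.

\pf Call a candidate correct if each of its records lies in the stack of the subsystem that generated it. A correct candidate is admissible, because the true plant fits its records within $\nu$. The initial candidate is correct, and a correct candidate that is replaced has a correct child. So the bank always contains a correct candidate $a^*$.

Consider the $k$th record of stack $i$ of $a^*$. It refuted an ancestor whose plant $\Theta'$ missed it by more than $\varepsilon$ under every label, and fitted the earlier records of stack $i$ within $\nu$. Put $X_k=\Theta'_i-\Theta_i$, and let $z_1,z_2,\dots$ be the regressors in this stack. Then
\[
\|X_k\|\le2L,\qquad\|X_kz_k\|>\varepsilon-\nu\ge\varepsilon/2,\qquad\|X_kz_j\|\le2\nu\quad(j<k).
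\]
Also $\|z_k\|\le R$ by Property 1. By Lemma 4, each stack of $a^*$ holds fewer than $K$ records. The total mass of the bank is therefore always at least $(2M)^{-MK}$.

The children of a candidate together have at most half its mass. An update thus multiplies the total mass by at most $1-p/2<\exp(-p_*/2)$. The initial mass is one, so the number of updates is less than $2MK\ln(2M)/p_*\le N$. \epf

\hd{Remark 3} Each candidate is a memory indexed by subsystem, as in \cite{kersting,patel22}, whose addresses have been guessed. A candidate guesses only when it is refuted. Guessing at every switch would make the mass of the correct candidate tend to zero.

\section{STABILITY ANALYSIS}
\hd{Theorem 1} For the plant (\ref{plant}) under Assumption 1, the controller of Section III satisfies (\ref{gain}) for every switching signal and every disturbance, with $\Gamma=R^{6N+9}/\nu$. In particular, for an absolute constant $c$,
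\begin{equation}\label{main}
\ln\Gamma\le c\,LCH^3\ln(3LC)\cdot M(n+m)\ln(2M)\ln(3LCMm).
\end{equation}
Between blocks, the controller needs to retain the data of at most $N$ past blocks.

\pf The proof of (\ref{gain}) uses three facts about the controller.
\begin{itemize}
\item[(F1)] In a block of scale $r$, $\|u_t\|\le Rr$ (Property 1).
\item[(F2)] A quiet block without an update ends with a state of norm at most $\lambda^Hr$ (Lemma 3; the case $r=0$ is trivial).
\item[(F3)] Any run of consecutive quiet blocks contains at most $2N+1$ updates.
\end{itemize}
For (F3), the run contains at most $N+1$ updates up to and including its first reset. By Lemma 5, it contains at most $N$ after that reset.

Consider a block of scale $r$ that starts at $t_0$. By (F1), $\|x_{t+1}\|\le L\|x_t\|+LRr+\|w_t\|$. Iterating and using $(H+2)L^H\le R$ gives
\begin{equation}\label{crude}
\|x_t\|+Rr\le R^2\Big(r+\sum_{t_0\le s<t}\|w_s\|\Big),\qquad t_0\le t\le t_0+H.
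\end{equation}
For $t<t_0+H$, the left side bounds $\|z_t\|$. Since $H\nu\le1$ and $2\lambda^{-H}\le R$, every quiet block ends with a state of norm at most $2R^2r\le R^3\lambda^Hr$. By (F2) and (F3), a run of $\ell$ quiet blocks therefore multiplies the norm of the state by at most
\begin{equation}\label{run}
R^{6N+3}\lambda^{\ell H}.
\end{equation}
Let $t$ lie in block $k$. There are two cases.

\hd{Case 1} All earlier blocks are quiet. Then (\ref{run}) gives
\[
\|x_{kH}\|\le R^{6N+3}\lambda^{-H}\lambda^t\|x_0\|.
\]

\hd{Case 2} Block $j<k$ is the last earlier block that is not quiet. Its scale is less than $\nu^{-1}\sum_s\|w_s\|$, where the sum is over its steps. By (\ref{crude}), it ends with a state of norm at most $2R^2\nu^{-1}\sum_s\|w_s\|$. Each of its steps satisfies $t-1-s\le(k-j-1)H+2H$. So (\ref{run}) gives
\[
\|x_{kH}\|\le2R^{6N+5}\nu^{-1}\lambda^{-2H}\sum_{jH\le s<(j+1)H}\lambda^{t-1-s}\|w_s\|.
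\]

In either case, apply (\ref{crude}) to block $k$. Use $1\le\lambda^{-H}\lambda^{t-1-s}$ for $kH\le s<t$, and $2\lambda^{-2H}\le R^2$. This proves (\ref{gain}) with $\Gamma=R^{6N+9}/\nu$.

By (\ref{const}), $\ln R=O(H\ln(3LC))$ and $\ln(1/\varepsilon)=O(H^2\ln(3LCMm))$. Consequently
\[
N=O\big(LCH^2Md\ln(2M)\ln(3LCMm)\big),
\]
and (\ref{main}) follows. Finally, the bank can be rebuilt by replaying the blocks that caused an update since the last reset, and there are at most $N$ of them. \epf

\hd{Remark 4} If a bound $\|w_t\|\le\bar w$ is known, the exponential factor can be confined to a transient. Allow updates only in blocks with $\nu r\ge\bar w$. These blocks are quiet, so by Lemma 5 at most $N$ updates ever occur. After the last one, blocks with $r\ge\bar w/\nu$ contract by $\lambda^H$, and by (\ref{crude}) all others end with norm at most $2R^2\bar w/\nu$. Hence $\limsup_t\|z_t\|\le3R^4\bar w/\nu$. For fixed $L,C,\rho,\lambda$, this asymptotic gain is polynomial in $M$ and $d$.

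\hd{Remark 5} Theorem 1 bounds the transient and the amount of retained data. It does not bound the computation. The rebuilt bank may be exponentially large, and no efficient method is given for selecting $\Theta^a$ or evaluating $\kappa^a$. Parameter convergence is not claimed, since no excitation is assumed.

\section{LIMITS OF PERFORMANCE}
\subsection{Known Switching Signal}
Under Assumption 1 a single feedback serves all subsystems, so one might hope to pay for learning only once. The next result shows that the price of a full linear system can be charged $M$ times.

\hd{Theorem 2} Let $L\ge3/2$, $C\ge4$ and $\rho\ge0.95$. Put $c_0=10^{-4}$ and $k=\lfloor c_0n\rfloor$, and suppose that $k\ge5$, $m\ge k$ and $M\le\exp(c_0n)$. Every deterministic controller that satisfies (\ref{gain}) on $\PP$ has
\[
\Gamma\ge(3/2)^{M\lfloor(k-1)/4\rfloor}.
\]
This holds even if $w=0$ and the controller is given the entire switching signal in advance.

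\pf \textit{Step 1: the plants.} There are matrices $Z_1,\dots,Z_M\in\R^{(n-k)\times k}$ with orthonormal columns such that $\|Z_i^TZ_j\|\le1/10$ for $i\ne j$. To see this, draw them independently and uniformly. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form on a $1/4$-net of the unit sphere, and there is such a net with at most $9^k$ points \cite{vershynin}. The inner product of two independent uniform unit vectors in $\R^{n-k}$ exceeds $1/20$ in absolute value with probability at most $2\exp(-(n-k)/800)$ \cite{ball}. The failure probability is thus at most $M^2\,81^k\exp(-(n-k)/800)<1$.

Write $x=(y,g)\in\R^k\times\R^{n-k}$. Only the first $k$ inputs act on the plant, and $u$ denotes these. For unknown $k\times k$ matrices with $\|X_i\|\le1$, let
\begin{equation}\label{hard}
y_{t+1}=X_{\sigma_t}Z_{\sigma_t}^Tg_t+u_t,\qquad g_{t+1}=\tfrac32Z_{\sigma_t}y_t.
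\end{equation}
Each subsystem has norm at most $3/2$. To verify Assumption 1, take $u_0=0$, and for $t\ge1$ take $u_t=-\frac12X_jZ_j^Tg_t$ with $j=\sigma_{t-1}$. Since $g_t$ lies in the range of $Z_j$, every value of $\sigma_t$ gives
\[
\|y_{t+1}\|\le\big(\tfrac12+\tfrac1{10}\big)\|g_t\|=0.9\|y_{t-1}\|.
\]
Also $\|y_1\|\le\|g_0\|$. Hence $\|y_t\|\le0.95^{t-1}\|x_0\|$, $\|g_t\|\le\frac32\,0.95^{t-2}\|x_0\|$ and $\|u_t\|\le\|g_t\|/2$. Adding these bounds gives $\|z_t\|\le4\cdot0.95^t\|x_0\|$. So every plant (\ref{hard}) belongs to $\PP$.

\textit{Step 2: the adversary.} Put $T=\lfloor(k-1)/4\rfloor$. Announce the signal $\sigma_t=\min\{M,1+\lfloor t/(2T)\rfloor\}$, and start from $\|y_0\|=1$, $g_0=0$. Define
\[
q_t=Z_{\sigma_t}^Tg_t,\qquad\mathcal W_t=\operatorname{span}\{q_s:\ s<t,\ \sigma_s=\sigma_t\},
\]
and let $h_t$ be the component of $q_t$ orthogonal to $\mathcal W_t$.

The matrices $X_i$ are constructed during steps $t=0,\dots,2MT-2$. Before step $t$, the map $X_{\sigma_t}$ has been defined only on $\mathcal W_t$, where it is an isometry. Once the controller has chosen $u_t$, the vectors $g_{t+1}$ and $q_{t+1}$ are determined, and so is $\mathcal W_{t+2}$. If $h_t=0$, then $y_{t+1}$ is determined too. Otherwise choose a unit vector $o_t$ orthogonal to $u_t$, to $X_{\sigma_t}\mathcal W_t$ and to $\mathcal W_{t+2}$. This is possible because together they span at most $1+(2T-1)+2T<k$ dimensions. Set $X_{\sigma_t}h_t=\|h_t\|o_t$. This extends the isometry and gives $o_t^Ty_{t+1}=\|h_t\|$.

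If $t$ is odd, then $\sigma_{t+2}=\sigma_{t+1}$ and $q_{t+2}=\frac32y_{t+1}$. Since $o_t$ is orthogonal to $\mathcal W_{t+2}$,
\[
\|h_{t+2}\|\ge o_t^Tq_{t+2}=\tfrac32\|h_t\|.
\]
As $\|h_1\|=3/2$, it follows that $\|x_{2MT-1}\|\ge\|h_{2MT-1}\|\ge(3/2)^{MT}$. Extend each $X_i$ by zero on the orthogonal complement of its domain. This defines one fixed plant in $\PP$ on which the deterministic controller produces exactly this trajectory. \epf

\hd{Remark 6} Fix $L,C,\rho,\lambda$ and take $m=n$ in the range of Theorem 2. With or without the switching signal, the logarithm of the best gain lies between $\Omega(Mn)$ and $O(Mn\ln(2M)\ln(2Mn))$.

\subsection{Switching Between Samples}
Now let the subsystems be mixed within a step:
\begin{equation}\label{mix}
x_{t+1}=\sum_{i\in\mathbf S}\alpha_{t,i}\Theta_iz_t+w_t,\qquad\alpha_{t,i}\ge0,\quad\sum_i\alpha_{t,i}=1.
\end{equation}
The gain is defined by (\ref{gain}), over all $\Theta\in\PP$ and all weight sequences. Since $V$ in Lemma 1 is convex, $\kappa$ stabilizes (\ref{mix}) with the same constants $C,\rho$. Mixing is therefore harmless when the plant is known.

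\hd{Theorem 3} Consider the plant (\ref{mix}) under Assumption 1.
\begin{itemize}
\item[(a)] If $\alpha_t$ is revealed together with $x_{t+1}$, some controller has $\ln\Gamma=O\big(MdH^2\ln(3LC)\ln(3LCM)\big)$.
\item[(b)] Let $k\ge1$ and $q\ge2$ be integers, and let $n=1$, $m=kq$, $M=k(q-1)$, $L\ge3$ and $C\ge3\sqrt k$. If the weights are hidden, every deterministic controller has $\Gamma\ge2^{q^k/2-1}$. This holds even if $w=0$ and at most two subsystems are mixed at each step.
\end{itemize}

\pf (a) Put $\varepsilon'=\rho^H/H$. Let $K'$ be the number $\bar K$ of Lemma 4 for $\bar d=Md$, $\Lambda=2L\sqrt M$ and $\bar\varepsilon=\varepsilon'$, and put $\nu'=\varepsilon'/(6\sqrt{K'})$. Keep one stack of records $(\alpha_t\otimes z_t,\,x_{t+1})/r$, and one plant $\Theta'\in\PP$ such that $[\Theta'_1\cdots\Theta'_M]$ fits all records within $\nu'$.

In each block apply the feedback of $\Theta'$ from Lemma 1. At the first prediction error larger than $\varepsilon'r$, store the record and apply zero input for the rest of the block. This counts as an update. Reset if no plant fits the stack or if the number of updates exceeds $K'$.

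Until such an error occurs, $V(x_{t+1})\le\rho V(x_t)+C\varepsilon'r$. Hence all inputs have norm at most $2Cr\le Rr$, and a block without an update ends with norm at most $2C\rho^Hr\le\lambda^Hr$. As in Lemma 5, Lemma 4 shows that a run of quiet blocks starting from an empty stack contains fewer than $K'$ updates and no reset. So (F1)--(F3) hold with $(K',\nu')$ in place of $(N,\nu)$. The proof of Theorem 1 then gives $\Gamma=R^{6K'+9}/\nu'$, where $K'=O(MdH\ln(3LCM))$.

(b) Index the inputs as $u^{j,l}$, with $1\le j\le k$ and $1\le l\le q$. For each $s\in\{1,\dots,q\}^k$ consider the plant whose $M$ subsystems are
\begin{equation}\label{lock}
x^+=2x+u^{j,s_j}-u^{j,l},\qquad1\le j\le k,\quad l\ne s_j.
\end{equation}
Each has norm $\sqrt6$. The feedback that sets $u^{j,s_j}=-2x$ for all $j$, and all other inputs to zero, gives $x^+=0$ and $\|z\|=\sqrt{1+4k}\,|x|$. So these $q^k$ plants belong to $\PP$.

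Say that an input $u$ \emph{exposes} $s$ if the $M$ differences $u^{j,s_j}-u^{j,l}$ are all positive or all negative. Then $s_j$ is the unique maximizer in every group $j$, or the unique minimizer in every group. An input therefore exposes at most two values of $s$. If $u$ does not expose $s$, some convex combination of at most two of the differences is zero.

Feed the states $x_t=2^t$ to the controller, and let $u_0,\dots,u_{T-1}$ be its inputs, where $T=\lceil q^k/2\rceil-1$. Since $2T<q^k$, some $s$ is exposed by none of them. For this plant, the weights can be chosen to cancel the input at each of these steps. So $x_t=2^t$, $t\le T$, is a closed-loop trajectory, and $\Gamma\ge2^T$. \epf

\hd{Remark 7} Take $q=2$, so that $n=1$ and $m=2M$, and let $L=3$, $C=3\sqrt M$, $\rho=1/2$, $\lambda=3/4$. On this one class $\PP$, Theorems 1 and 3 give the following bounds on the best gain.
\begin{center}
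\begin{tabular}{ll}
hidden switching & $\ln\Gamma=O(M^{5/2}\ln^6(2M))$\\
measured mixing & $\ln\Gamma=O(M^2\ln^4(2M))$\\
hidden mixing & $\ln\Gamma\ge(2^{M-1}-1)\ln2$
\end{tabular}
\end{center}
The last bound also applies to a continuous-time plant of the form used in \cite{patel22}. Let $B_i$ be the input rows of (\ref{lock}), and sample $\dot x=(\ln2)(x+B_{\sigma}u)$ with unit period and held input. This gives (\ref{mix}) exactly, with $\alpha_{t,i}$ equal to the integral of $2^{1-\tau}\ln2$ over $\{\tau\in[0,1):\sigma(t+\tau)=i\}$. One switch inside each period realizes any mixture of two subsystems.

\hd{Remark 8} The same example shows what the probing signal achieves. Take $q=2$ and pure switching, and suppose that a supervisor only selects among the $2^M$ nominal feedbacks used in the proof. If its guess $\hat s$ differs from $s$, some subsystem returns $x^+=4x$. This outcome is consistent with every plant other than $\hat s$. Any such deterministic supervisor therefore has gain at least $4^{2^M-1}$, while Theorem 1 gives $\exp(\mathrm{poly}(M))$.

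\section{CONCLUSION}
An unknown discrete-time switched linear system with measured state, stabilizable in the sense of Assumption 1, can be adaptively stabilized under hidden arbitrary switching. For fixed constants, the exponent of the gain is nearly linear in $M(n+m)$. For $m=n$ in the range of Theorem 2, knowledge of the switching signal improves this exponent by at most two logarithmic factors. When subsystems mix between samples, the same knowledge can separate a singly exponential gain from a doubly exponential one. Open questions include removal of the logarithmic gap, an efficient implementation, output feedback, and whether randomization helps against mixing weights that are fixed in advance.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{liberzon} D. Liberzon, \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
\bibitem{kersting} S. Kersting and M. Buss, ``Concurrent learning adaptive identification of piecewise affine systems,'' in \emph{IEEE Conf. Decision and Control}, 2014.
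\bibitem{patel22} P. Patel, S. Basu Roy, and S. Bhasin, ``Online adaptive identification of switched affine systems using a two-tier filter architecture with memory,'' arXiv:2204.03338, 2022.
\bibitem{patel23} P. Patel, S. Basu Roy, and S. Bhasin, ``MRAC with memory for switched linear systems,'' arXiv:2301.12285, 2023.
\bibitem{vidal} R. Vidal, ``Recursive identification of switched ARX systems,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{mu} B. Mu, T. Chen, C. Cheng, and E.-W. Bai, ``Identification of switched linear systems: Persistence of excitation and numerical algorithms,'' arXiv:2112.02802, 2021.
\bibitem{rotulo} M. Rotulo, C. De Persis, and P. Tesi, ``Online learning of data-driven controllers for unknown switched linear systems,'' \emph{Automatica}, vol. 145, 2022.
\bibitem{eising} J. Eising, S. Liu, S. Mart\'inez, and J. Cort\'es, ``Using data informativity for online stabilization of unknown switched linear systems,'' in \emph{IEEE Conf. Decision and Control}, 2022.
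\bibitem{yu} J. Yu, V. Gupta, and A. Wierman, ``Online adversarial stabilization of unknown linear time-varying systems,'' arXiv:2304.02878, 2023.
\bibitem{xue} F. Xue and L. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,'' \emph{Communications in Information and Systems}, vol. 1, 2001.
\bibitem{guo} Z. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems,'' arXiv:2610.34197, 2026.
\bibitem{cusumano} S. J. Cusumano and K. Poolla, ``Adaptive control of uncertain systems: A new approach,'' in \emph{American Control Conf.}, 1988.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' arXiv:2103.11055, 2021.
\bibitem{li} Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, ``Online switching control with stability and regret guarantees,'' arXiv:2301.08445, 2023.
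\bibitem{sun} H. Sun and A. Jadbabaie, ``Online learning for supervisory switching control,'' arXiv:2603.14762, 2026.
\bibitem{chen} X. Chen and E. Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Conf. on Learning Theory}, 2021.
\bibitem{ghai} X. Chen, U. Ghai, E. Hazan, and A. Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.
\bibitem{kuipers} M. Kuipers and P. Ioannou, ``Multiple model adaptive control with mixing,'' \emph{IEEE Trans. Automatic Control}, vol. 55, 2010.
\bibitem{campbell} S. L. Campbell and R. Nikoukhah, \emph{Auxiliary Signal Design for Failure Detection}. Princeton University Press, 2004.
\bibitem{littlestone} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol. 108, 1994.
\bibitem{auer} P. Auer and P. M. Long, ``Structural results about on-line learning models with and without queries,'' \emph{Machine Learning}, vol. 36, 1999.
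\bibitem{russo} D. Russo and B. Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{hu} J. Hu, J. Shen, and D. Lee, ``Resilient stabilization of switched linear control systems against adversarial switching,'' \emph{IEEE Trans. Automatic Control}, vol. 62, 2017.
\bibitem{lima} T. Alves Lima, M. Della Rossa, and A. Girard, ``Feedback stabilization of switched systems: Memory is not needed,'' arXiv:2605.19709, 2026.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\end{thebibliography}}
\end{document}
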